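\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{importedlemma}{Imported Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ttailhat}{\widehat{T}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Margin Certificates under Mixing Dependence\\ by Deleting One Voter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A margin certificate bounds the risk of a weighted vote by the fraction of training points on which the vote is wrong or close. Habib and Shihab proved such a certificate for votes learned from a stationary $\beta$-mixing stream. Their proof rests on independent-block coupling, the bounded-differences inequality, symmetrization, the contraction principle, and Massart's lemma. We prove the same theorem, with its constants and failure budget, using none of these. Deleting a random member from a committee of $k$ voters leaves the margin unchanged on average, so it changes the average of a smooth margin loss by only $O(1/(\theta k)^2)$, at every data point. This is small enough for one union bound to cover committees of all sizes. Dependence then needs to be handled for only one function at a time, and the only imported result is Hoeffding's lemma. The same reduction gives learned votes on a reversible Markov chain the rate $\sqrt{\trel/m}$, with no logarithm of the sample size $m$.
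\end{abstract}

\section{Introduction}
Margin bounds for voting classifiers have two classical proofs. \citet{schapire1998} approximate a weighted vote by a small unweighted committee and take a union bound over committees. This is elementary, but the committee has to grow with the sample size $m$, which costs a factor $\sqrt{\log m}$. \citet{koltchinskii2002} remove the logarithm by treating the supremum over all votes with the theory of Rademacher processes.

The second proof is built on independence. To use it on a dependent stream, one first cuts the stream into blocks and compares them with independent copies. \citet{habib2026} follow this route to their main result, a uniform margin certificate for a finite base class under $\beta$-mixing (their Theorem~1, and Theorem~\ref{thm:main} below).

We show that a union bound over committees already proves this certificate in full. The change is to compare each committee with its own subcommittees of one member fewer. The comparison has no first-order term, and its cost is summable over all committee sizes. It turns a tail bound for a \emph{fixed} statistic into a margin bound for every \emph{learned} vote, whatever process generated the data (Theorem~\ref{thm:transfer}). For a $\beta$-mixing stream, the required tail bound follows in a few lines from the definition of the mixing coefficient (Proposition~\ref{prop:fixed}). Appendices~\ref{app:main}--\ref{app:fixed} contain the entire proof.

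\section{Setting and Related Work}\label{sec:setting}
We use the notation of \citet{habib2026}. The observations $Z_t=(X_t,Y_t)$ take values in $\Zcal=\mathcal X\times\{-1,+1\}$ and form a stationary sequence, each term having law $P$. The sample is $S=(Z_1,\ldots,Z_m)$. Fix a nonempty finite set $\Hcal$ of measurable functions $\mathcal X\to[-1,1]$, and write $\Vcal(\Hcal)$ for its convex hull. The margin, risk, and empirical margin tail of a vote $F\in\Vcal(\Hcal)$ are
\[
M_F(x,y)=yF(x),\qquad L(F)=P(M_F\le0),\qquad
\Ttailhat_S(F,\theta)=\frac1m\sum_{t=1}^m\mathbf 1\{M_F(Z_t)\le\theta\}.
\]
A \emph{committee} of size $k$ is a tuple $c=(h_1,\ldots,h_k)\in\Hcal^k$, with repetitions allowed. Its vote is $F_c=(h_1+\cdots+h_k)/k$. The \emph{deviation} of a bounded measurable function $f$ on $\Zcal$ is
\[
D(f)=Pf-\frac1m\sum_{t=1}^mf(Z_t).
\]
The functional $D$ is linear, vanishes on constants, and is continuous in the supremum norm.

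\begin{definition}[$\beta$-mixing]\label{def:beta}
With $\Fcal_i^j=\sigma(Z_t:i\le t\le j)$, put
\[
\beta(a)=\sup_t\E\,d_{t,a},\qquad
d_{t,a}=\sup_{A\in\Fcal_t^\infty}\bigl|\Pr(A\mid\Fcal_{-\infty}^{t-a})-\Pr(A)\bigr|,
\]
where the supremum over events is an essential supremum. The sequence is called $\beta$-mixing if $\beta(a)\to0$ as $a\to\infty$.
\end{definition}

On the i.i.d.\ side, the union bound over committees is due to \citet{schapire1998}, and approximation of a convex hull by equal-weight averages goes back to Maurey \citep{pisier1981}. The logarithm-free bound is due to \citet{koltchinskii2002}; \citet{mohri2018} give the streamlined textbook proof. \citet{larsen2025} obtain sharper bounds for finite classes by sampling a committee and controlling the sampling error with the contraction principle of \citet{ledoux1991}.

The cancellation that replaces contraction here is familiar in other settings. A statistic minus the average of its leave-one-out versions is, up to scale, the jackknife bias estimate \citep{quenouille1956}. The closest precedent we know is in the simulation of coins: \citet[Lemma~6(ii) and Proposition~10(ii)]{nacu2005} apply Taylor's theorem to a random half of a sequence of tosses and sum the errors over scales. Multilevel Monte Carlo uses the same cancellation \citep{blanchet2015}, and a union bound spread over scales is the basic idea of chaining. Our contribution is to apply this cancellation to the voters, and so obtain the logarithm-free margin bound from fixed-function tail bounds alone.

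For dependent data, \citet{habib2026} import the Rademacher bound of \citet{mohri2009}, which relies on the blocking lemma of \citet{yu1994}. \citet{truong2022} extends the Koltchinskii--Panchenko bounds to Markov data. We instead center each observation at its conditional mean given the past $a$ steps earlier. This device is used in online learning by \citet{agarwal2013} and \citet{abeles2025}. Combining the resulting subsequences by convexity is an idea of \citet[Section~5]{hoeffding1963}. Proposition~\ref{prop:fixed} is a version of these known arguments.

\section{Uniform Certificates from a Union Bound}\label{sec:upper}
The following statement is Theorem~1 of \citet{habib2026}, with no change in hypotheses or constants.

\begin{theorem}[Habib--Shihab certificate]\label{thm:main}
Suppose the sequence is stationary and $\beta$-mixing. Fix positive integers $a,\mu$ with $m=2\mu a$, a threshold $0<\theta\le1$, and $0<\delta<1$ such that $\delta'=\delta-4(\mu-1)\beta(a)>0$. With probability at least $1-\delta$, for all $F\in\Vcal(\Hcal)$,
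\[
L(F)\le\Ttailhat_S(F,\theta)
+\frac4\theta\sqrt{\frac{2\log(2|\Hcal|)}{\mu}}
+3\sqrt{\frac{\log(4/\delta')}{2\mu}}.
\]
\end{theorem}

The proof treats uniformity over votes and dependence between observations separately. The next two subsections state what is needed for each, and Appendix~\ref{app:main} combines them.

\subsection{Transfer from fixed statistics to learned votes}
The first statement makes no mixing assumption.

\begin{theorem}[Committee transfer]\label{thm:transfer}
Let $q>0$ be a number and $B\ge0$ a random variable such that
\begin{equation}\label{eq:tail}
\Pr\bigl(D(f)>B+u\bigr)\le e^{-2qu^2}
\qquad\text{for each measurable }f:\Zcal\to[0,1]\text{ and each }u>0.
\end{equation}
Fix $0<\theta\le1$ and $0<\eta<1$. With probability at least $1-\eta$, for all $F\in\Vcal(\Hcal)$,
\[
L(F)\le\Ttailhat_S(F,\theta)
+\frac7\theta\sqrt{\frac{\log(2|\Hcal|)}{2q}}
+2\sqrt{\frac{\log(1/\eta)}{2q}}+2B.
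\]
\end{theorem}

To see why this holds, write the smoothed loss of a committee of size $k$ as the average loss of its $k$ leave-one-out subcommittees plus a remainder. The remainder is $O(1/(\theta k)^2)$ everywhere. There are at most $|\Hcal|^k$ remainders at size $k$, so a union bound controls their deviations at order $\theta^{-2}k^{-3/2}\sqrt{\log(2|\Hcal|)/q}$. The sum over $k>\theta^{-2}$ is of order $\theta^{-1}\sqrt{\log(2|\Hcal|)/q}$. Committees of size about $\theta^{-2}$ can be handled directly at the same cost. Appendix~\ref{app:transfer} gives the proof.

\subsection{One statistic on a mixing stream}
For a mixing stream, $B$ measures how far the conditional laws of the observations are from $P$.

\begin{proposition}[Fixed-statistic tail bound]\label{prop:fixed}
For any integer $1\le a\le m$, condition~\eqref{eq:tail} holds with $q=\lfloor m/a\rfloor$ and $B=\frac1m\sum_{t=1}^md_{t,a}$. Moreover, $\E B\le\beta(a)$.
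\end{proposition}

The proof is in Appendix~\ref{app:fixed}. Since $B$ is the same for every $f$, the mixing cost stays outside the union bound. It is paid once, by Markov's inequality, which produces the budget $4(\mu-1)\beta(a)$ in Theorem~\ref{thm:main}.

\section{Reversible Chains: Learned Votes at the Spectral Rate}\label{sec:markov}
On a reversible chain, \citet[Corollary~4]{habib2026} obtain the rate $\sqrt{\trel/m}$ for a vote chosen before the sample is drawn. Their bound for learned votes under geometric mixing (their Corollary~2) has an additional factor of order $\sqrt{\log m}$. Theorem~\ref{thm:transfer} removes this factor for reversible chains, because it accepts a spectral tail bound as input.

\begin{corollary}[Learned votes on a reversible chain]\label{cor:markov}
Let $(Z_t)$ be an irreducible, aperiodic, reversible Markov chain on a finite state space, started in stationarity. Write $\lambda_2$ for its second-largest eigenvalue, $\lambda_\star=\max\{\lambda_2,0\}$, and $\trel=1/(1-\lambda_\star)$. Fix $0<\theta\le1$ and $0<\delta<1$. With probability at least $1-\delta$, for all $F\in\Vcal(\Hcal)$,
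\[
L(F)\le\Ttailhat_S(F,\theta)+\sqrt{\frac{\trel}{m}}
\left(\frac7\theta\sqrt{\log(2|\Hcal|)}+2\sqrt{\log\frac1\delta}\right).
\]
\end{corollary}

Neither the number of states nor the smallest stationary probability enters the bound. The proof, in Appendix~\ref{app:markov}, uses the inequality of \citet{leon2004}, which plays no part in Theorem~\ref{thm:main}.

\section{Discussion and Conclusion}\label{sec:discussion}
\paragraph{Limitations and scope.}
The argument counts committees, so it uses the finiteness of $\Hcal$ and does not yield data-dependent complexity terms. The constants $7$ and $2$ in Theorem~\ref{thm:transfer} suffice for Theorem~\ref{thm:main} but are not the best available: for independent data, where $q=m$, the textbook Rademacher argument gives $4$ and $1$. The dependence parameters are taken as known. We do not revisit the batch-means results, lower bounds, or experiments of \citet{habib2026}.

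\paragraph{Summary.}
The finite-class margin certificate under $\beta$-mixing follows from Hoeffding's lemma, a second-order Taylor estimate, and a union bound. Uniformity over votes comes from a pointwise fact about deleting a voter. The stream enters only through the deviation of one bounded function at a time.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetable}{S\arabic{table}}
\setcounter{equation}{0}

\section{Comparison with earlier proofs}
The shortest earlier route to Theorem~\ref{thm:main} that we know combines the blocking argument of \citet{mohri2009} with the textbook margin proof \citep{mohri2018}. By using expected, one-sided Rademacher averages, it avoids the centering step and the empirical complexity that appear in \citet{habib2026}. It still needs every tool in the middle column of Table~\ref{tab:prior}. The standard proofs of two of those tools, the bounded-differences inequality and Massart's lemma, start from Hoeffding's lemma. Our one imported result is therefore already part of the earlier proof.

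\begin{table}[h]
\centering
\small
\begin{tabular}{p{0.24\linewidth}p{0.36\linewidth}p{0.30\linewidth}}
\toprule
Task & Rademacher route & Present proof\\
\midrule
Handle dependence & coupling to independent blocks, then reduction of blocks to single points & Hoeffding's lemma at lag $a$\\
Concentrate a supremum & bounded-differences inequality & not needed\\
Introduce random signs & ghost sample and symmetrization & not needed\\
Handle the nonlinear loss & contraction principle & Taylor estimate in one variable\\
Use finiteness of $\Hcal$ & Massart's lemma & union bound\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:prior}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $\mu=1$, the right-hand side exceeds $1$ and there is nothing to prove. Let $\mu\ge2$. By Proposition~\ref{prop:fixed}, we may apply Theorem~\ref{thm:transfer} with $q=2\mu$ and $\eta=\delta'$. By Markov's inequality, except with probability at most $4(\mu-1)\beta(a)$,
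\[
2B\le\frac1{2(\mu-1)}\le\frac1\mu\le\frac1\theta\sqrt{\frac{\log(2|\Hcal|)}{\mu}},
\]
where the last step uses $1/\mu\le\log2$ and $\theta\le1$. The two failure probabilities sum to at most $\delta$. When neither failure occurs, every vote satisfies
\[
L(F)\le\Ttailhat_S(F,\theta)+\frac9{2\theta}\sqrt{\frac{\log(2|\Hcal|)}{\mu}}+\sqrt{\frac{\log(1/\delta')}{\mu}}.
\]
This implies the theorem, since $9/2<4\sqrt2$ and $1<3/\sqrt2$.\qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
Let $\phi$ equal $1$ on $(-\infty,0]$, $1-2(u/\theta)^2$ on $[0,\theta/2]$, $2(1-u/\theta)^2$ on $[\theta/2,\theta]$, and $0$ on $[\theta,\infty)$. Since $\mathbf 1\{u\le0\}\le\phi(u)\le\mathbf 1\{u\le\theta\}$,
\begin{equation}\label{eq:sandwich}
L(F)-\Ttailhat_S(F,\theta)\le D(\phi\circ M_F).
\end{equation}
The derivative $\phi'$ is $4/\theta^2$-Lipschitz, so
\begin{equation}\label{eq:taylor}
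|\phi(u+v)-\phi(u)-\phi'(u)v|\le2v^2/\theta^2\qquad(u,v\in\mathbb R).
\end{equation}
Put $N=\lceil9/\theta^2\rceil$, so that $9/\theta^2\le N\le10/\theta^2$. For a committee $c\in\Hcal^k$ with $k\ge N$, write $\ell_c=\phi\circ M_{F_c}$, let $c\setminus j$ be $c$ with its $j$th member deleted, and define
\[
r_c=\ell_c\quad\text{if }k=N,\qquad\qquad
r_c=\ell_c-\frac1k\sum_{j=1}^k\ell_{c\setminus j}\quad\text{if }k>N.
\]

\emph{Step 1: deleting one voter.} Let $k>N$, so $k\ge10$. Fix a point $(x,y)$, put $u_j=yh_j(x)\in[-1,1]$, and let $\bar u$ be the mean of $u_1,\ldots,u_k$. Deleting member $j$ moves the margin from $\bar u$ to $\bar u+v_j$, where $v_j=(\bar u-u_j)/(k-1)$. The $v_j$ have mean zero and mean square at most $1/(k-1)^2$. Averaging \eqref{eq:taylor} over $j$ cancels the linear term and gives
\[
|r_c(x,y)|\le\frac2{\theta^2(k-1)^2}\le\frac5{2\theta^2k^2}.
\]
So for every $k\ge N$ the values of $r_c$ lie in an interval of length $b_k$, where $b_N=1$ and $b_k=5/(\theta k)^2$ for $k>N$. Comparing sums with integrals,
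\begin{equation}\label{eq:sums}
\sum_{k\ge N}b_k\le1+\frac5{\theta^2N}<2,
\qquad
\sum_{k\ge N}b_k\sqrt k\le\sqrt N+\frac{10}{\theta^2\sqrt N}
\le\frac{\sqrt{10}+10/3}{\theta}<\frac7\theta.
\end{equation}

\emph{Step 2: the union bound.} Put $\alpha=\sqrt{\log(2|\Hcal|)/(2q)}$ and $\gamma=\sqrt{\log(1/\eta)/(2q)}$. Shift and rescale $r_c$ to take values in $[0,1]$, and apply \eqref{eq:tail} with $u=\alpha\sqrt k+\gamma$. The inequality
\begin{equation}\label{eq:good}
D(r_c)\le b_k\bigl(\alpha\sqrt k+\gamma+B\bigr)
\end{equation}
fails with probability at most $e^{-2q(k\alpha^2+\gamma^2)}=\eta(2|\Hcal|)^{-k}$. Summed over all $c\in\Hcal^k$ and all $k\ge N$, these probabilities total at most $\eta$. From now on, assume that \eqref{eq:good} holds for all these committees.

\emph{Step 3: summing over sizes.} Let $\Delta_k=\max_{c\in\Hcal^k}D(\ell_c)$ for $k\ge N$, and set $\Delta_{N-1}=0$. The definition of $r_c$, the linearity of $D$, and \eqref{eq:good} give
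\[
\Delta_k\le\Delta_{k-1}+b_k\bigl(\alpha\sqrt k+\gamma+B\bigr)\qquad(k\ge N).
\]
By \eqref{eq:sums}, we conclude that
\[
D(\phi\circ M_F)\le7\alpha/\theta+2\gamma+2B
\]
whenever $F$ is the vote of a committee of size at least $N$. Every vote with rational weights is of this form, since members may be repeated. The left-hand side is continuous in the weights, so the inequality holds on all of $\Vcal(\Hcal)$. Together with \eqref{eq:sandwich}, this is the claim.\qed

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
We use the lemma of \citet{hoeffding1963}, applied to the conditional law of a real random variable.

\begin{importedlemma}[Hoeffding]
If $W$ is a random variable with values in $[0,1]$, $\mathcal G$ is a sigma-field, and $\lambda\in\mathbb R$, then $\E\bigl[e^{\lambda(\E[W\mid\mathcal G]-W)}\mid\mathcal G\bigr]\le e^{\lambda^2/8}$ almost surely.
\end{importedlemma}

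The bound $\E B\le\beta(a)$ is immediate from Definition~\ref{def:beta}. Fix a measurable $f:\Zcal\to[0,1]$. Almost surely,
\[
Pf-\E[f(Z_t)\mid\Fcal_{-\infty}^{t-a}]\le d_{t,a}.
\]
Indeed, this holds for indicators by definition, and $f$ is the uniform limit of the averages $\frac1n\sum_{i=1}^n\mathbf 1\{f\ge i/n\}$. Hence $D(f)\le B+\bar\xi$ almost surely, where
\[
\xi_t=\E[f(Z_t)\mid\Fcal_{-\infty}^{t-a}]-f(Z_t),\qquad
\bar\xi=\frac1m\sum_{t=1}^m\xi_t.
\]
Split $\{1,\ldots,m\}$ into residue classes $I$ modulo $a$. Each has at least $q$ elements; let $\bar\xi_I$ be the mean of $\xi_t$ over $I$. The terms that precede $\xi_t$ in its class are $\Fcal_{-\infty}^{t-a}$-measurable. Applying Hoeffding's lemma to the terms of $I$ from last to first therefore gives $\E e^{\lambda\bar\xi_I}\le e^{\lambda^2/(8|I|)}\le e^{\lambda^2/(8q)}$. By convexity,
\[
\E e^{\lambda\bar\xi}\le\sum_I\frac{|I|}m\,\E e^{\lambda\bar\xi_I}\le e^{\lambda^2/(8q)}.
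\]
Markov's inequality with $\lambda=4qu$ yields $\Pr(\bar\xi>u)\le e^{-2qu^2}$, which proves \eqref{eq:tail}.\qed

\section{Proof of Corollary~\ref{cor:markov}}\label{app:markov}
For a chain as in the corollary, \citet{leon2004} prove that every $g:\Zcal\to[0,1]$ and $u>0$ satisfy
\[
\Pr\left(\frac1m\sum_{t=1}^mg(Z_t)\ge Pg+u\right)
\le\exp\left(-2\,\frac{1-\lambda_\star}{1+\lambda_\star}\,mu^2\right).
\]
Take $g=1-f$ and use $1+\lambda_\star\le2$. This gives \eqref{eq:tail} with $B=0$ and $q=m/(2\trel)$. Now apply Theorem~\ref{thm:transfer} with $\eta=\delta$.\qed

\end{document}
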